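\documentclass[12pt]{iopart}

\expandafter\let\csname equation*\endcsname\relax
\expandafter\let\csname endequation*\endcsname\relax
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[Bell measurements beyond the one-half limit]{Bell measurements beyond the one-half limit from ideal diffusive and Poissonian measurements with feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{indented}
\item[]
\end{indented}

\begin{abstract}
Passive linear optics with vacuum ancillas and photon counters identifies an unknown two-photon Bell state, without error, with average probability at most $1/2$. We prove that classical light suffices to exceed this limit, assuming ideal detectors, lossless delays and feedback without latency. Photon counting alone and homodyne detection alone remain bounded by $1/2$ under feedback, but their combination does not. With a controlled displacement in front of the counters, an explicit receiver succeeds with probability greater than $0.628$. It uses no squeezing, optical nonlinearity or non-classical ancilla. We also show that a finite circuit of beam splitters and number-resolving counters with feed-forward can exceed $1/2$ with a given ancillary state if and only if that state is not the vacuum. For single-photon qudits of dimension $d\geq3$, the best success probability with classical light lies between $1/[d(1+\sqrt d)^2]$ and $1/(d-2)$.
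\end{abstract}

\section{Introduction}

A quantum filter converts a detection record into a conditional state \cite{belavkin,bvj}. When the observed system is a pulse of light, its solution also tells us which measurement has been made on the pulse \cite{wiseman}. Emzir, Woolley and Petersen \cite{ewp} derived the filter for several simultaneous diffusive and Poissonian measurements. Their main example is a beam splitter followed by a homodyne detector and a photon counter. This leads one to ask whether the two detectors can do something together that neither can do alone. We study this question for the Bell measurement on two dual-rail photonic qubits, which underlies optical teleportation and entanglement swapping.

Calsamiglia and L\"utkenhaus \cite{cl} proved that a fixed interferometer with vacuum ancillas and photon counters identifies four equiprobable Bell states with probability at most $1/2$. The limit can be exceeded with non-classical resources. Entangled ancillas bring the probability arbitrarily close to one \cite{klm,grice}. Two ancillary single photons give $5/8$, and four give $3/4$ \cite{evl,og}. In-line squeezing gives $0.643$ at an isolated squeezing strength \cite{zvl}, and about $0.596$ away from such points \cite{kg}. Ref.~\cite{review} is a recent survey.

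Classical light is known to help in related tasks. Displacements, counting and feedback discriminate two coherent states optimally \cite{dolinar}, and any two orthogonal states in a limit \cite{tsl}. Adaptive homodyne detection and coherent ancillas have been applied to single-rail qubits \cite{rlw,spg}. Homodyne conditioning has been added to a photon-counting Bell measurement in order to improve its fidelity, with a success probability that stays within the limit \cite{asenbeck}. We know of no earlier scheme that exceeds $1/2$ with passive optics and classical light alone.

In this article we construct such schemes. Two of the four signal modes are measured first. The linear filter reduces their record to a planar martingale $x$ and to half its quadratic variation, $Q$. For a suitable measurement of the other two modes we obtain the success probability
\begin{align}
P\;\geq\;\underbrace{\frac12}_{\Psi^{\pm}}\;+\;\underbrace{\frac12\,\EE\left[\min(\kappa^2,Q^2);\ x=0\right]}_{\Phi^{\pm}},\label{eq:intro}
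\end{align}
where the expectation refers to a vacuum input and $\kappa<1$ can be taken arbitrarily close to one. There is a gain whenever the martingale leaves the origin and finishes exactly there. Homodyne detection moves the martingale, direct counting holds it still, and displaced counting steers it back. An explicit choice gives $P>0.628$, whereas either standard detector alone gives $P\leq1/2$. The same filter yields upper and lower bounds for qudits.

We then turn to finite circuits, which need no control during a pulse. The beam splitter arrangement of Ref.~\cite{ewp}, with a fed-forward displacement, gives $P>0.52$. With counters and feed-forward only, every ancilla other than the vacuum gives $P>1/2$. Arbitrarily weak thermal light is an example.

Throughout, the optics and delays are lossless, the detectors are ideal, and feedback is instantaneous. We do not determine the optimal success probability. Background on quantum trajectories and adaptive measurements can be found in Refs.~\cite{wiseman,wm}.

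\section{Preliminary}

\subsection{Notation}

The signal modes have annihilation operators $\mathbf a=(a_1,\dots,a_d,b_1,\dots,b_d)^{\top}$, and $|jk\rangle=a_j^\dagger b_k^\dagger|0\rangle$. We call the pair $a_j,b_j$ \emph{rail} $j$. The two halves of a vector $v\in\mathbb C^{2d}$ are $v_a$ and $v_b$. The Bell states are $d^{-1/2}\sum_j e^{2\pi ijm/d}|j,j+n\rangle$, with indices modulo $d$. For $d=2$ they are, up to sign,
\begin{align*}
\Phi^{\pm}=(|11\rangle\pm|22\rangle)/\sqrt2,\qquad \Psi^{\pm}=(|12\rangle\pm|21\rangle)/\sqrt2 .
\end{align*}
The operator, trace and Hilbert--Schmidt norms are $\norm{\cdot}$, $\norm{\cdot}_1$ and $\norm{\cdot}_2$. For martingales, $[\cdot,\cdot]$ is the quadratic covariation and $\langle\cdot,\cdot\rangle$ is its compensator. We write $\EE[X;A]$ for $\EE[X1_A]$.

\subsection{Receivers with Multiple Output Channels}

\begin{definition}\label{def:receiver}
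A \emph{receiver} runs for $0\leq t\leq T$ and has finitely many output channels, each ending in a homodyne detector or a photon counter. It is specified by a vector $v_j(t)\in\mathbb C^{2d}$ for each channel and a displacement $u_j(t)\in\mathbb C$ for each counter. These are predictable functionals of the record, and
\begin{align}
\mathbf C_t=\mathbf I-\sum_j\int_0^t v_jv_j^{\dagger}\,dt'
\end{align}
satisfies $\mathbf C_T=0$. Finitely many stopping times divide the run into stages. On each stage the controls are bounded by a constant known at its beginning.
\end{definition}

If the signal is coherent with amplitude $z$, channel $j$ carries the amplitude $v_j(t)^{\top}z$, and a counter sees $u_j+v_j^{\top}z$. The matrix $\mathbf C_t\geq0$ describes the light not yet detected. To \emph{release} a mode $v$, with $|v|=1$, means to set $v_j=v$ on one channel. This can be done for a time $s$ if $\mathbf C_t\geq s\,vv^\dagger$. A counter with $u_j=0$ is called \emph{direct}. In the notation of Ref.~\cite{ewp}, a homodyne channel has $G=0$, a direct counter has $F=0$, and a displaced counter has both coefficients non-zero.

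The definition covers passive circuits with feed-forward and coherent ancillas, since a round of detection is a unit time interval with constant controls. Mixtures of coherent ancillas amount to a random choice of receiver. Requiring $\mathbf C_T=0$ loses nothing, because unused light can be detected and the result ignored.

Let $\mu$ be the measure under which the homodyne records $W_j$ are standard Wiener processes and the counting records $N_j$ are unit-rate Poisson processes, all independent. Coherent inputs remain coherent, so the linear filter \cite{wiseman,wm} reduces to a scalar equation. Its solution is
\begin{align}
f_t(z)={}&\prod_{\text{homodyne }j}\exp\left(\int_0^t v_j^{\top}z\,dW_j-\frac12\int_0^t (v_j^{\top}z)^2dt'\right)\nonumber\\
&\times\prod_{\text{counters }j}\left\{\exp\left(\int_0^t\Big[\frac{1-|u_j|^2}{2}-\bar u_jv_j^{\top}z\Big]dt'\right)\prod_{\text{clicks of }j}(u_j+v_j^{\top}z)\right\}.\label{eq:f}
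\end{align}
By It\^o's formula, $f_t(z)\overline{f_t(z')}\exp(z^{\top}\mathbf C_t\bar z')$ is a stochastic exponential with bounded coefficients on each stage, and hence a $\mu$-martingale. With $f=f_T$ this gives $\int f(z)\overline{f(z')}\,d\mu=\exp(z^{\top}\bar z')$, which is the normalization of the measurement. For an input $\psi$, the record has $\mu$-density $|\langle0|f(\mathbf a)|\psi\rangle|^2$.

We use the letters $a_j,b_k$ also for the variables of $f$. The amplitude of $|jk\rangle$ is then the coefficient $M_{jk}$ of $a_jb_k$ in $f$.

\begin{definition}
A record is \emph{conclusive} if exactly one Bell state has non-zero amplitude. For equiprobable Bell states, the \emph{success probability} is
\begin{align}
P=\frac1{d^2}\int_{\text{conclusive}}\norm{\mathbf M}_2^2\,d\mu .\label{eq:P}
\end{align}
\end{definition}

On a conclusive record, $\mathbf M$ is a multiple of a unitary matrix. We shall compute with the law $\PP=|f(0)|^2\mu$ of the record for a vacuum input. Under $\PP$, each $W_j$ is a Wiener process and $N_j$ has intensity $|u_j|^2$. In particular, direct counters never click. Define
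\begin{align}
dZ=\sum_{\text{homodyne }j}v_j\,dW_j+\sum_{\text{counters }j,\ u_j\neq0}\frac{v_j}{u_j}\left(dN_j-|u_j|^2dt\right),\qquad Z_0=0 .\label{eq:Z}
\end{align}
This is a $\PP$-martingale with $\langle Z,Z^\dagger\rangle_T\leq\mathbf I$.

\begin{lemma}\label{lem:M}
Let $Z=Z_T$ and $\mathbf Q=[Z_a,Z_b^{\top}]_T$. If $f(0)\neq0$, the linear part of $f(z)/f(0)$ is $Z^{\top}z$, and
\begin{align}
\mathbf M/f(0)=Z_aZ_b^{\top}-\mathbf Q .\label{eq:M}
\end{align}
If $f(0)=0$, then $\mathbf M$ has rank at most two.
\end{lemma}

\begin{proof}
In the first case, expanding the logarithm of Eq.~\eqref{eq:f} gives
\begin{align*}
\log\big(f(z)/f(0)\big)=Z^{\top}z-\tfrac12z^{\top}[Z,Z^{\top}]_T\,z+O(|z|^3),
\end{align*}
and both statements follow by exponentiation. In the second case $f$ has a factor $v^{\top}z$. Its quadratic part is then $(v^{\top}z)(w^{\top}z)$ for some $w$, so that $\mathbf M=v_aw_b^{\top}+w_av_b^{\top}$.
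\end{proof}

\section{Main Results}

\subsection{Receivers with One Kind of Detector}

We first show that feedback does not help either standard detector on its own. For counters behind a fixed interferometer, this is the theorem of Ref.~\cite{cl}.

\begin{theorem}\label{thm:one}
Let $d=2$. If a receiver has only direct counters, or only homodyne detectors, then $P\leq1/2$.
\end{theorem}

\begin{proof}
With only direct counters, $\mathbf M$ vanishes unless there are exactly two clicks. Let them occur in channels $j,k$ at times $t<t'$. Put $v=v_j(t)$, evaluated on the empty record, and $w=v_k(t')$, evaluated on the record containing the first click. The exponential in Eq.~\eqref{eq:f} cancels the Poisson density. Thus Eq.~\eqref{eq:P} becomes a sum over $j,k$ and a Lebesgue integral over $t<t'$, with $\mathbf M=v_aw_b^{\top}+w_av_b^{\top}$. On a conclusive record,
\begin{align*}
\norm{\mathbf M}_2^2=2|\det\mathbf M|&=2|\det(v_a,w_a)\det(v_b,w_b)|\\
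&\leq|\det(v_a,w_a)|^2+|\det(v_b,w_b)|^2 .
\end{align*}
We have $|\det(v_a,w_a)|^2=v_a^\dagger\adj(w_aw_a^\dagger)v_a$, and the adjugate is linear on $2\times2$ matrices. Let $\mathbf C^a_t$ be the upper left block of $\mathbf C_t$ along the empty record. Summing and integrating over the second click gives $v_a^\dagger\adj(\mathbf C^a_t)v_a$. The sum of this over $j$ is $-\frac{d}{dt}\det\mathbf C^a_t$, whose integral is one. The same holds for $b$, so $P\leq2/4$.

With only homodyne detectors, $f(0)=1$ and $\mathbf Q=\sum_j\int v_{j,a}v_{j,b}^{\top}\,dt$. The Cauchy--Schwarz inequality gives $\norm{\mathbf Q}\leq1$. Choose a unit vector $\xi$ orthogonal to $Z_a$. On a conclusive record, Eq.~\eqref{eq:M} gives
\begin{align*}
\norm{\mathbf M}_2^2=2|\xi^\dagger\mathbf M|^2=2|\xi^\dagger\mathbf Q|^2\leq2 .
\end{align*}
Again $P\leq2/4$.
\end{proof}

\subsection{Steering of the Filter}

The next lemma is Dolinar's feedback law \cite{dolinar}, written for the martingale $Z$. The resulting process is the parabolic martingale, a member of the family studied in Ref.~\cite{emery}.

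\begin{lemma}\label{lem:steer}
Let $y_0\neq h$ be real numbers known at the beginning of a stage, and measure time from that moment. Release a mode $v$ into a counter with displacement $u=-1/[2(y_{t-}-h)]$, where $dZ=v\,dy$. Then $y$ is real and
\begin{align}
(y_t-h)^2=(y_0-h)^2+t .\label{eq:parabola}
\end{align}
A click reflects $y$ about $h$ and adds $4w$ to $[y,y]$, where $w=(y_t-h)^2$. Under $\PP$, given the past, the values of $w$ at the clicks form a Poisson process of intensity $dw/(4w)$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:Z}, a click changes $y$ by $1/u=-2(y-h)$, and between clicks $\dot y=-u=1/[2(y-h)]$. This proves Eq.~\eqref{eq:parabola} and shows that $u$ is bounded on the stage. The intensity $u^2=1/(4w)$ depends only on time, and $dw=dt$.
\end{proof}

We call this procedure \emph{steering about $h$}. After a period of homodyne detection, it can be used to reach a prescribed modulus.

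\begin{lemma}\label{lem:target}
Let $\theta>0$, $\theta\neq1$. An untouched mode $v$ can be measured in such a way that $Z$ changes by $yv$, with $y\in\{0,\pm\theta\}$ almost surely and
\begin{align*}
\PP(|y|=\theta)=\min(1,\theta^{-2}).
\end{align*}
\end{lemma}

\begin{proof}
Release the mode into a homodyne detector, so that $y_t$ is a Wiener process, and put $m_t=y_t^2+1-t$.

If $\theta<1$, continue while $y_t^2<\theta^2<m_t$. This condition fails by time one. If $|y_t|=\theta$ occurs, count the rest of the mode directly, which leaves $y$ unchanged. If $m_t=\theta^2$ occurs, steer about $0$ for the remaining time $1-t$. By Eq.~\eqref{eq:parabola} we finish at $\pm\theta$.

If $\theta>1$, continue while $\theta|y_t|<m_t<\theta^2$. This condition also fails by time one. If $m_t=\theta^2$ occurs, steer about $0$ as before. If $m_t=\theta|y_t|$ occurs, steer about $h=\frac12\theta\operatorname{sgn}y_t$. Since $(y_t-h)^2+1-t=h^2$, we finish at $0$ or $2h$. The bounded martingale $y$ has $\langle y,y\rangle_1=1$, so $\theta^2\,\PP(|y|=\theta)=1$.

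In each case steering almost surely starts away from its centre. Otherwise the Wiener process would take a prescribed value at a deterministic time.
\end{proof}

\subsection{Receivers with Both Kinds of Detector}

Let $d=2$. Define orthonormal vectors $e_1,e_2$ by
\begin{align*}
e_1^{\top}\mathbf a=(a_2+b_2)/\sqrt2,\qquad e_2^{\top}\mathbf a=i(a_2-b_2)/\sqrt2 .
\end{align*}

\begin{definition}
A \emph{real measurement of rail 2} detects all the light in that rail, using real displacements and vectors $v_j$ in the real span of $e_1,e_2$.
\end{definition}

Its factor $f_2$ in Eq.~\eqref{eq:f} is a power series in $e_1^{\top}z$ and $e_2^{\top}z$ with real coefficients. Therefore
\begin{align}
f_2=c+Xa_2+\bar Xb_2+\text{terms of higher degree}.\label{eq:f2}
\end{align}
Write $Z=x_1e_1+x_2e_2$ with $x=(x_1,x_2)\in\mathbb R^2$. The $a_2$ and $b_2$ components of $Z$ are $(x_1\pm ix_2)/\sqrt2$. Hence $X=c(x_1+ix_2)/\sqrt2$ when $c\neq0$, and the only non-zero entry of $\mathbf Q$ is
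\begin{align}
Q:=Q_{22}=\tfrac12\big([x_1,x_1]+[x_2,x_2]\big).
\end{align}

\begin{lemma}\label{lem:gain}
Make a real measurement of rail 2, and then measure rail 1 as follows.
\begin{itemize}
\item If $X\neq0$, count the two modes $(Xa_1\pm\bar Xb_1)/(\sqrt2|X|)$ directly.
\item If $X=0$ and $c\neq0$, measure $a_1$ and then $b_1$ in any manner. Let $y,y'$ be the final values of the corresponding components of $Z$.
\item If $X=c=0$, count $a_1$ and $b_1$ directly.
\end{itemize}
Then $\Psi^+$ and $\Psi^-$ are identified with certainty, and
\begin{align}
P\geq\frac12+\frac12\,\EE\left[Q^2;\ x=0,\ yy'=\pm Q\right].\label{eq:gain}
\end{align}
\end{lemma}

\begin{proof}
The states $\Psi^\pm$ have exactly one photon in each rail. By Eq.~\eqref{eq:f2} they never produce $X=0$, and they then produce exactly one click in rail 1. For such a record $f$ is proportional to $(Xa_1\pm\bar Xb_1)f_2$. The terms of this product of the form $a_jb_k$ are $|X|^2(a_1b_2\pm a_2b_1)$. The record is therefore conclusive, and these records contribute $1/2$ to $P$.

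On the event $c\neq0$, $x=0$, Eq.~\eqref{eq:M} gives $\mathbf M/f(0)=\diag(yy',-Q)$, because $a_1$, $b_1$ and rail 2 are released at different times. If $yy'=\pm Q\neq0$, the record identifies $\Phi^{\mp}$ and $\norm{\mathbf M}_2^2=2Q^2|f(0)|^2$. Substitution in Eq.~\eqref{eq:P} completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Let $d=2$.
\begin{enumerate}
\item There is a receiver with only homodyne detectors and direct counters for which $P>1/2$.
\item There is a receiver with homodyne detectors and displaced counters for which $P>0.628$.
\end{enumerate}
Both receivers identify $\Psi^\pm$ with certainty.
\end{theorem}

\begin{proof}
Both receivers are of the form in Lemma~\ref{lem:gain}.

(i) Release $e_1$ into a homodyne detector until the first zero of $x_1$ in $[\frac12,1]$, or until time one if there is none. Count the rest of rail 2 directly. With positive $\PP$-probability we obtain $x=0$, and then $Q\geq1/4$. Next homodyne all of $a_1$, obtaining $y\neq0$ almost surely. Homodyne $b_1$ until $|yy'_t|=Q$ or the mode is exhausted, and count any remainder directly. The equality is reached with positive probability. Hence the expectation in Eq.~\eqref{eq:gain} is positive.

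(ii) For rail 1, fix $\kappa\in(0,1)$ which is not an atom of the law of $Q$. Apply Lemma~\ref{lem:target} to $a_1$ with $\theta=\kappa$, and to $b_1$ with $\theta=Q/\kappa$. (We will have $Q>0$.) Then $yy'=\pm Q$ with conditional probability $\min(1,\kappa^2/Q^2)$, and Eq.~\eqref{eq:gain} becomes Eq.~\eqref{eq:intro}. In particular,
\begin{align}
P\geq\frac12+\frac{\kappa^2}{2}\,J,\qquad J=\EE\left[\min(1,Q^2);\ x=0\right].\label{eq:J}
\end{align}
It remains to find a real measurement of rail 2 with $J>0.2561$.

Release $e_1$ and $e_2$ simultaneously into two homodyne detectors, so that $x_t$ is a planar Wiener process. Stop at
\begin{align*}
\tau=\inf\{t:|x_t|^2=2(1-t)\},
\end{align*}
and put $s=1-\tau$, which lies in $(0,1)$ almost surely. With $R_t=|x_t|^2$, It\^o's formula shows that
\begin{align*}
R_t+2(1-t)\qquad\text{and}\qquad R_t^2+8R_t(1-t)+8(1-t)^2
\end{align*}
are martingales. They are bounded up to $\tau$, where they equal $4s$ and $28s^2$. Thus
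\begin{align}
\EE s=\tfrac12,\qquad \EE s^2=\tfrac27 .\label{eq:moments}
\end{align}

Now release the radial mode $Z_\tau/|Z_\tau|$ for its remaining time $s$. The radial coordinate of $x$ starts at $\sqrt{2s}$, and we steer it about $h=\frac34\sqrt{2s}$. Count the orthogonal mode of rail 2 directly. The squared distance $w$ of the radial coordinate from $h$ increases from $s/8$ to $9s/8=h^2$. Consequently we finish at $x=0$ exactly when the number $n$ of steering clicks is odd.

Put $\nu=2w/s$. By Lemma~\ref{lem:steer}, the values of $\nu$ at the clicks form a Poisson process on $[\frac14,\frac94]$ of intensity $d\nu/(4\nu)$, independent of $s$. Its total intensity is $\frac12\ln3$. Hence
\begin{align*}
\PP(n=0)=1/\sqrt3,\qquad \PP(n\text{ odd})=\tfrac12\big(1-e^{-\ln3}\big)=\tfrac13 .
\end{align*}
The homodyne stage contributes $\tau=1-s$ to $Q$, and each click contributes $2w=s\nu$. With $D=\max(0,1-\sum\nu)$ we therefore have $\min(1,Q^2)=(1-sD)^2$. By independence and Eq.~\eqref{eq:moments},
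\begin{align*}
J=\tfrac13-\EE\left[D-\tfrac27D^2;\ n\text{ odd}\right].
\end{align*}
The contribution of $n=1$ to the last expectation is
\begin{align*}
\frac1{\sqrt3}\int_{1/4}^1\Big[(1-\nu)-\frac27(1-\nu)^2\Big]\frac{d\nu}{4\nu}
=\frac1{4\sqrt3}\Big(\frac57\ln4-\frac{51}{112}\Big)<0.07720 .
\end{align*}
Since $1/(4\nu)\leq1$, the contribution of $n=3$ is at most
\begin{align*}
\frac1{3!\sqrt3}\int_{[1/4,\infty)^3}\max(0,1-\nu_1-\nu_2-\nu_3)\,d^3\nu=\frac{4^{-4}}{3!\,4!\,\sqrt3}<0.00002 .
\end{align*}
For $n\geq5$ we have $D=0$. It follows that $J>0.2561$. Taking $\kappa>0.9999$ in Eq.~\eqref{eq:J} gives $P>0.628$.
\end{proof}

\begin{remark}
The receiver in (ii) fails in the same way as the standard analyser, by a projection onto $|11\rangle$ or $|22\rangle$. If $X\neq0$, these are the outcomes with two clicks and no click in rail 1. If $X=0$, then $\mathbf M$ is diagonal, and an inconclusive record has $f(0)=0$ or $y'=0$. In either case one diagonal entry vanishes.
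\end{remark}

\subsection{Higher Dimensions}

For $d\geq3$, direct counting with vacuum ancillas has $P=0$ \cite{calsamiglia,dusek}. The reason is the rank bound in the last part of Lemma~\ref{lem:M}. Let $P_d$ be the supremum of $P$ over all receivers.

\begin{theorem}\label{thm:qudit}
For $d\geq3$,
\begin{align}
\frac1{d(1+\sqrt d)^2}\leq P_d\leq\frac1{d-2}.
\end{align}
The receiver giving the lower bound identifies one fixed Bell state with probability at least $d/(1+\sqrt d)^2$, which tends to one as $d\to\infty$.
\end{theorem}

\begin{proof}
For the lower bound, put $\gamma=1/(1+\sqrt d)$ and $s=1-\gamma$. For unit time, homodyne the $2d$ channels
\begin{align*}
(\sqrt\gamma\,a_j+b_j)/\sqrt2,\qquad i(\sqrt\gamma\,a_j-b_j)/\sqrt2 .
\end{align*}
This is an unbalanced form of the continuous-variable Bell measurement \cite{bk}. It exhausts the $b$ modes and leaves $\mathbf C=s\mathbf I$ on the $a$ modes. It gives $\mathbf Q=\sqrt\gamma\,\mathbf I$, and $\rho=|Z_a|$ satisfies $\EE\rho^2=\gamma d$.

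Release the $a$ mode $Z_a/\rho$ for time $s$, steering the radial coordinate about $h=(\rho+s/\rho)/2$. Almost surely $h\neq\rho$. Count the other modes directly. Since $(\rho-h)^2+s=h^2$, the radial coordinate finishes at $0$ or $2h$. Its conditional mean is $\rho$, so it finishes at $0$ with probability $s/(s+\rho^2)$. The matrix $\mathbf Q$ has not changed. On this event Eq.~\eqref{eq:M} gives $\mathbf M/f(0)=-\sqrt\gamma\,\mathbf I$, which identifies $d^{-1/2}\sum_j|jj\rangle$. By Jensen's inequality, that state is identified with probability at least
\begin{align*}
\gamma d\,\frac{s}{s+\gamma d}=\frac{d}{(1+\sqrt d)^2}.
\end{align*}

For the upper bound, Lemma~\ref{lem:M} shows that conclusive records have $f(0)\neq0$. On them write $\mathbf M/f(0)=\sigma\mathbf U$, with $\mathbf U$ unitary and $\sigma>0$, and put $\sigma=0$ elsewhere. Then $P=\EE\sigma^2/d$. By Eq.~\eqref{eq:M}, on a conclusive record $\mathbf Q$ agrees with $-\sigma\mathbf U$ on a hyperplane. It therefore has $d-1$ singular values at least $\sigma$.

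Let $\mathbf A=[Z_a,Z_a^\dagger]$ and $\mathbf B=[\bar Z_b,Z_b^{\top}]$. The covariation matrix of $(Z_a,\bar Z_b)$ is positive semidefinite, so $\mathbf Q=\mathbf A_T^{1/2}\mathbf K\mathbf B_T^{1/2}$ for a contraction $\mathbf K$. Taking second exterior powers gives
\begin{align}
\binom{d-1}{2}\sigma^2\leq\norm{\wedge^2\mathbf Q}_1\leq\big(\mathrm{tr}\wedge^2\!\mathbf A_T\big)^{1/2}\big(\mathrm{tr}\wedge^2\!\mathbf B_T\big)^{1/2}.\label{eq:wedge}
\end{align}
The process $\mathbf H_t=\mathbf I+\mathbf A_t-\langle Z_a,Z_a^\dagger\rangle_t$ satisfies $\mathbf H_t\geq\mathbf A_t$. It is the identity plus a compensated sum of rank-one jumps. The polynomial $\mathrm{tr}\wedge^2$ is a sum of minors, so it is affine along rank-one directions. It\^o's formula thus has no jump correction, and $\mathrm{tr}\wedge^2\mathbf H_t$ is a non-negative local martingale. Hence
\begin{align*}
\EE\,\mathrm{tr}\wedge^2\!\mathbf A_T\leq\EE\,\mathrm{tr}\wedge^2\!\mathbf H_T\leq\binom d2 ,
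\end{align*}
and likewise for $\mathbf B$. Eq.~\eqref{eq:wedge} and the Cauchy--Schwarz inequality give $\EE\sigma^2\leq d/(d-2)$.
\end{proof}

\section{Application to Finite Circuits}

The receivers of Theorem~\ref{thm:main} react while a pulse is being detected. We now consider \emph{finite circuits}. These have a bounded number of passive elements and detectors, and their settings change only between rounds of detection. Their counters resolve photon number.

\subsection{Homodyne Detection and Photon Counting at a Beam Splitter}

\begin{theorem}\label{thm:bs}
For $d=2$, a finite circuit with homodyne detectors and displaced counters attains
\begin{align*}
P\geq\frac12+\frac{e^{-1/\sqrt2}}{24}>0.52 .
\end{align*}
\end{theorem}

\begin{proof}
Send each of the modes $e_1,e_2$ to a balanced beam splitter with a homodyne detector at one port and a counter at the other, as in Ref.~\cite{ewp}. Read the homodyne detectors first. Under $\PP$ this gives independent normal variables $x_1,x_2$ of variance $1/2$, and $Q=1/2$. Displace the two remaining pulses by $\sqrt2x_1$ and $\sqrt2x_2$, which corresponds to $u_j=2x_j$ for a time $1/2$. If neither counter clicks, Eq.~\eqref{eq:Z} shows that $x$ returns to $0$ with $Q$ unchanged. This event has probability $\EE e^{-2|x|^2}=1/3$.

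Continue as in Lemma~\ref{lem:gain}. On the event just described, homodyne $a_1$, obtaining a standard normal variable $y$. Displace $b_1$ by $1/(2y)$ and count it. If there is no click, then $yy'=-1/2=-Q$. This has probability $\EE e^{-1/(4y^2)}=e^{-1/\sqrt2}$. Eq.~\eqref{eq:gain} now gives the result.
\end{proof}

\subsection{Photon Counting with an Arbitrary Ancilla}

Next we remove all local oscillators and allow one copy of a given ancillary state.

\begin{theorem}\label{thm:ancilla}
Let $d=2$, and let $\varrho$ be a state of finitely many ancillary modes, independent of the signal. A finite circuit of passive optics and direct counters with feed-forward, supplied with $\varrho$ and with vacuum modes, can attain $P>1/2$ if and only if $\varrho$ is not the vacuum.
\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{thm:one}. For sufficiency, keep one ancillary mode $e$ whose reduced state is not the vacuum, and discard the others. All remaining light will be counted, so the total count reveals the photon number $n$ of $e$. We may therefore treat $e$ as a mixture of number states with probabilities $\pi_n$.

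Put $p=(a_1+b_1)/\sqrt2$ and $q=(a_2+b_2)/\sqrt2$. First count the two modes $(a_j-b_j)/\sqrt2$. A single click always occurs for $\Psi^-$ and identifies it. One click in each mode identifies $\Psi^+$, and occurs with probability $1/2$ for that state. If there is no click, $\Psi^+$ and $\Phi^\pm$ become $1/\sqrt2$ times the unit vectors
\begin{align*}
\chi_0=p^\dagger q^\dagger|0\rangle,\qquad\chi_\pm=\tfrac12(p^{\dagger2}\pm q^{\dagger2})|0\rangle .
\end{align*}
Thus $P=(3+\Sigma)/8$, where $\Sigma$ is the sum of the probabilities with which these three states are subsequently identified. We need $\Sigma>1$. Whenever $p$ is counted on its own, finding exactly one photon there identifies $\chi_0$.

\emph{Case 1: $\pi_n>0$ for some $n\geq2$.} Split $e$ into two beams of amplitudes $\lambda_1e$ and $\lambda_2e$, where $\lambda_1^2+\lambda_2^2=1$ and $\lambda_2^2=\binom n2\lambda_1^2$. Count $(q\pm\lambda_1e)/\sqrt2$. A coincidence, meaning exactly one click in each counter, contributes a factor proportional to $q^2-\lambda_1^2e^2$ to the amplitude. This has no term linear in $q$, which is the Hong--Ou--Mandel effect \cite{hom}. So $\chi_0$ never gives a coincidence. When there is none, count $p$ and the second beam separately. In this way $\chi_0$ is identified with certainty.

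After a coincidence, count $(p\pm\lambda_2e)/\sqrt2$. The pattern $(n,0)$ has amplitude proportional to $\langle0|(q^2-\lambda_1^2e^2)(p+\lambda_2e)^n$ applied to the input. The part of this polynomial of degree two in $p,q$ is $\lambda_2^n(q^2-p^2)e^n$. The pattern therefore identifies $\chi_-$ and has positive probability. Hence $\Sigma>1$.

\emph{Case 2: $\pi_0+\pi_1=1$ and $\pi_1>0$.} Split $e$ equally into modes $g$ and $h$. Count $(q+g)/\sqrt2$, and keep $r=(q-g)/\sqrt2$. Unless there is exactly one click, count $p,r,h$ separately. After exactly one click, the unnormalized states are created from the vacuum by
\begin{align*}
n=0:\qquad&\chi_0\mapsto\tfrac1{\sqrt2}p^\dagger,&&\chi_\pm\mapsto\pm\tfrac12r^\dagger,\\
n=1:\qquad&\chi_0\mapsto\tfrac12p^\dagger h^\dagger,&&\chi_\pm\mapsto\tfrac14p^{\dagger2}\pm\big(\tfrac1{2\sqrt2}r^\dagger h^\dagger-\tfrac18r^{\dagger2}\big).
\end{align*}
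Tap a fraction $\epsilon$ of $p$ and a fraction $\epsilon/2$ of $h$. Mix the tapped beams so that two counters receive $\sqrt{\epsilon/2}\,(p+\eta h/\sqrt2)$, with $\eta=\pm1$. If neither clicks, count $p,r,h$ separately, which still identifies $\chi_0$. Two clicks have probability $O(\epsilon^2)$ and require $n=1$.

Suppose there is one click. For $n=0$ no light remains, and the input was $\chi_0$. For $n=1$, up to a common factor $\sqrt{\epsilon/8}$ and relative errors $O(\epsilon)$, the three states become
\begin{align*}
\phi_0=(h^\dagger+\eta p^\dagger/\sqrt2)|0\rangle,\qquad\phi_\pm=(p^\dagger\pm\eta r^\dagger/2)|0\rangle .
\end{align*}
Their Gram matrix is
\begin{align*}
\diag\big(\tfrac56,\tfrac12,\tfrac12\big)+\xi\xi^{\top},\qquad\xi=\big(\eta\sqrt{2/3},\ \sqrt3/2,\ \sqrt3/2\big)^{\top}.
\end{align*}
If the Gram matrix of vectors $\phi_k$ dominates $\diag(\delta_k)$, with $\delta_k\geq0$, there is an isometry $\phi_k\mapsto\sqrt{\delta_k}\,|k\rangle\oplus\zeta_k$ with the $|k\rangle$ orthonormal. On one photon, an isometry is an interferometer. Counting its outputs therefore identifies the three states with total weight $\frac{11}6-O(\epsilon)$, compared with $\norm{\phi_0}^2=\frac32$. The same counters distinguish $n=0$ from $n=1$.

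Consequently $\Sigma\geq1$ for $n=0$, while for $n=1$
\begin{align*}
\Sigma\geq1+2\cdot\frac\epsilon8\Big(\frac{11}6-\frac32\Big)-O(\epsilon^2)=1+\frac\epsilon{12}-O(\epsilon^2).
\end{align*}
A sufficiently small $\epsilon$ completes the proof.
\end{proof}

\subsection{Comparison with Earlier Results}

Table~\ref{tab:compare} lists the resources used by several analysers. The strategy of protecting $\Psi^\pm$ while creating interference between the two terms of $\Phi^\pm$ comes from Refs.~\cite{grice,evl,zvl}. There, a non-classical resource preserves the relevant photon-number parity for every outcome. In Lemma~\ref{lem:gain}, an even photon number is certified only for some outcomes, namely those with $X=0$. Feed-forward ensures that the other outcomes cost nothing.

\begin{table}[!h]
\centering
\begin{tabular}{|l|c|c|l|}
\hline
Additional resource & Adaptive & $P$ & Source\\ \hline
none & no & $\leq1/2$ & \cite{cl}\\
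none & yes & $\leq1/2$ & Theorem~\ref{thm:one}\\
two single photons & no & $5/8$ & \cite{evl,og}\\
four single photons, or a Bell pair & no & $3/4$ & \cite{evl,grice}\\
in-line squeezing & no & $0.596$, $0.643$ & \cite{kg,zvl}\\
any non-vacuum ancilla & yes & $>1/2$ & Theorem~\ref{thm:ancilla}\\
laser light, finite circuit & yes & $>0.52$ & Theorem~\ref{thm:bs}\\
laser light, continuous feedback & yes & $>0.628$ & Theorem~\ref{thm:main}\\ \hline
\end{tabular}
\caption{Ideal success probabilities for dual-rail qubits. The resources are in addition to passive optics and photon counters.}\label{tab:compare}
\end{table}

Olivo and Grosshans \cite{og} proved that one ancillary photon does not help a fixed polarization-preserving interferometer, and found the same numerically for general fixed interferometers. Theorem~\ref{thm:ancilla} shows that with feed-forward it does help, even if it is present with arbitrarily small probability.

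For qudits, the schemes of Refs.~\cite{bharos,ustun} reach about $2/d^2$ with entangled ancillas whose photon number grows with $d$. The lower bound in Theorem~\ref{thm:qudit} is asymptotically half of this and needs only laser light.

\section{Conclusions}

With ideal devices and feedback, the one-half limit for dual-rail Bell measurements holds for direct photon counting and for homodyne detection separately, and fails for their combination. Steering the linear filter gives a success probability above $0.628$ with classical light as the only ancilla. For finite counting circuits with feed-forward, the vacuum is the only ancillary state for which the limit holds.

The constant $0.628$ is not claimed to be optimal. We have proved that $P_d<1$ for $d\geq4$, but have not decided this for $d=2$ or $d=3$. We also leave open whether classical light can exceed $1/2$ without feed-forward, and how much of the gain survives loss and feedback delay.

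\end{document}
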